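# Genuinely multipartite multipliers and a classification of product duality schemes for finite-dimensional cones

Claude

*Autonomous unpublished manuscript*

**Abstract:** The multipliers of a vector program with $n$ blocks of conic constraints may be taken among the $n$-linear forms that are nonnegative on a product of $n$ cones. A product duality scheme admits only sums of products of such forms in prescribed groups of variables. For finite-dimensional proper cones, all inclusions between these schemes are determined. A scheme is exact for every multilinear objective if and only if one of its groups contains all the blocks that are not Riesz spaces. The main step is a multipartite strengthening of the solution of Barker's problem: any $n\ge2$ non-simplicial proper cones carry a positive form which is not a sum of products of positive forms in complementary groups of variables. For Banach spaces with closed normal generating cones, whose duals are not Riesz spaces, the same conclusion is proved when one cone is a Lorentz cone of dimension at least three, and when the spaces are equal and $n$ is large.

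**Keywords:** vector optimization, duality, Riesz spaces, tensor products of cones, genuine multipartite entanglement.

## 1. Introduction

A Lagrange multiplier is a function whose sign on the feasible set is known in advance, and a duality scheme is determined by the multipliers that it admits. Let $V$ be a nonzero real Banach space ordered by a closed convex cone $K$, with dual cone $K^*$. We always suppose that $K$ is normal and generating. In finite dimension this means that $K$ is *proper*, that is, closed and pointed with nonempty interior. In that case $V$ is a Riesz space if and only if $K$ is *simplicial*, that is, generated by a basis.

Consider such spaces $(V_i,K_i)$ for $i\in I=\{1,\dots,n\}$, $n\ge2$, and write $v_S=(v_i)_{i\in S}$ for $S\subset I$. A continuous multilinear form in the variables $v_S$ is *positive* if it is nonnegative on $\prod_{i\in S}K_i$. We denote by $\Xi$ the cone of positive forms in all $n$ variables. Given a partition $\pi$ of $I$, a *$\pi$-product* is a form

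$$\xi(v)=\prod_{S\in\pi}\xi_S(v_S),\qquad\text{each }\xi_S\text{ positive}.\tag{1}$$

It is *split* if $\pi$ has at least two blocks. For a nonempty family $\Pi$ of partitions, $\Xi_\Pi$ is the convex cone generated by the $\pi$-products, $\pi\in\Pi$, and closed under pointwise convergence in $\Xi$.

Suppose for the moment that the spaces are finite-dimensional. Choose $e_i\in\operatorname{int}K_i^*$, and put $B_i=\{v\in K_i:e_i(v)=1\}$ and $e(v)=\prod_ie_i(v_i)$. Let $W$ be a finite-dimensional space with a proper cone $C$, and let $f:\prod_iV_i\to W$ be multilinear. To the problem

$$\underset{v\in B_1\times\dots\times B_n}{\text{minimize}}\ f(v)\tag{$\mathcal P$}$$

we associate the dual problem

$$\text{maximize } w\quad\text{subject to}\quad\theta\in\operatorname{int}C^*,\quad\theta f-\theta(w)e\in\Xi_\Pi.\tag{$\mathcal D_\Pi$}$$

Every multi-affine program on a product of convex bodies has the form $(\mathcal P)$. A feasible pair $(\theta,w)$ satisfies $\theta(w)\le\theta f(v)$ for all feasible $v$, so $(\mathcal D_\Pi)$ is an axiomatic dual in the sense of Luc (1989). It is *exact* if the two problems have a common feasible value. The partition into singletons gives products of linear constraints, in the manner of Sherali and Adams (1990). Coarser partitions give stronger duals.

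Our starting point is El Ghali (2000). That paper describes Riesz orderings by means of simplexes, compares exact duality schemes with that of Dolecki and Malivert (1993), and introduces intermediate duality, in which limits along multipliers are allowed. The exact multipliers constructed there have rank one, although operators of any rank are admitted. For $n=2$ and $K_2=C^*$, positive operators and positive operators of rank one correspond to positive forms and split forms.

The question of when the latter generate the former goes back to Namioka and Phelps (1969) and Barker (1976). Aubrun, Lami, Palazuelos and Plávala (2021) proved that, in finite dimension, this happens exactly when one of the two cones is simplicial. The result was extended to $C^*$-algebras by Musat and Rørdam (2025), and to Archimedean order unit spaces in the recent preprint arXiv:2612.45218.

For $n$ cones, Aubrun et al. (2021, Corollary 4) deduce that products of linear forms generate $\Xi$ exactly when at most one cone is non-simplicial. This deduction uses two variables at a time and does not apply to coarser partitions. For instance, it does not decide whether, on three non-simplicial cones, every positive form can be a sum of products of a linear and a bilinear positive form.

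We prove (Theorem 3.1) that **any $n\ge2$ finite-dimensional non-simplicial proper cones carry a positive form which is not a sum of split forms**. In the language of physics, any number of finite-dimensional non-classical systems can be genuinely multipartite entangled. The proof rests on a new characterization of Riesz spaces (Theorem 2.1). It does not use the case $n=2$, of which it gives a short proof.

Section 4 concerns Banach spaces whose duals are not Riesz spaces. We show that $\Xi_\Pi=\Xi$ forces some partition in $\Pi$ to have a number of blocks bounded by an absolute constant. We also obtain the conclusion of Theorem 3.1 in the two cases named in the abstract. In Section 5 we return to finite dimension, determine all inclusions between the cones $\Xi_\Pi$, and characterize the schemes that are always exact.

## 2. A characterization of finite-dimensional Riesz spaces

In Sections 2, 3 and 5 all spaces are finite-dimensional. A nonzero face $F$ of $K$ is a proper cone in $\operatorname{span}F$. If $G$ is a nonzero face of $K^*$, we denote by $G^*$ its dual cone in $(\operatorname{span}G)^*$. It is simplicial if and only if $G$ is. A *minor* of $K$ is a cone obtained from $K$ by finitely many passages, possibly none, of the types $K\mapsto F$ and $K\mapsto G^*$.

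Let $B$ be a compact base of $K$, with a Euclidean structure on its affine hull. We call $x\in B$ *round* if $B$ lies in a closed ball having $x$ on its boundary. Round points are extreme. By the classical argument of Straszewicz (1935), their closed convex hull is $B$. Indeed, for a unit vector $d$, a point of $B$ farthest from $-td$ is round, and it nearly maximizes $\langle d,\cdot\rangle$ on $B$ when $t$ is large.

LEMMA 2.1 *Every non-simplicial proper cone has a minor $K$ of dimension at least three whose base has round points $x,y$ with $x+y\in\operatorname{int}K$.*

Proof. Let $K$ be a non-simplicial minor of least dimension $d$, and let $B$ be its base. Then $d\ge3$, and all proper faces of $K$ and of $K^*$ are simplicial. Suppose that no two round points have their sum in $\operatorname{int}K$.

Fix a round point $x$. The proper face $G=\{\varphi\in K^*:\varphi(x)=0\}$ has finitely many nonzero generators $\varphi_1,\dots,\varphi_m$. If $y$ is round, some nonzero element of $K^*$ vanishes at $x+y$. This element lies in $G$ and vanishes at $y$, so $\varphi_j(y)=0$ for some $j$. Each face $K\cap\ker\varphi_j$ is simplicial, so it contains finitely many extreme points of $B$. Hence there are finitely many round points, and $B$ is a polytope having them as its vertices.

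Any two vertices lie in a common proper face. That face is a simplex, so they are joined by an edge. The edges through $x$ correspond to the facets of $G$, which is a simplicial cone of dimension $d-1$. Thus $x$ has $d-1$ neighbours and $B$ has $d$ vertices. So $K$ is simplicial, a contradiction. ■

A triple $(x,y,z)$ is *admissible* for $K$ if $x$, $y$, $z$ and $x+y-z$ belong to $K$. We write $\mathbb S^2$ for the real symmetric $2\times2$ matrices and $\mathbb S^2_+$ for the positive semidefinite ones.

THEOREM 2.1 *A proper cone is non-simplicial if and only if it has a minor $K\subset V$ with the following property. There exist an admissible triple $(x,y,z)$ and a linear map $Q:V\to\mathbb S^2$ such that $Q(K)\subset\mathbb S^2_+$ and the matrices $Qx,Qy,Qz$ have rank one and are pairwise non-proportional.*

Proof. Minors of simplicial cones are simplicial. In such a cone an admissible triple satisfies $z=z'+z''$ with $0\le z'\le x$ and $0\le z''\le y$. Then $Qz=sQx+tQy$ with $s,t\ge0$, and the required rank conditions are incompatible.

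Conversely, take $K,B,x,y$ from Lemma 2.1. If $o$ is the centre of a ball touching $B$ at $x$, then $|v-x|^2\le2\langle o-x,v-x\rangle$ on $B$, and similarly at $y$. So there are linear functionals $a,b$ on $V$ and $c>0$ such that

$$a(x)=b(y)=0,\quad a(y)=b(x)=1,\quad a(v)\ge c|v-x|^2,\quad b(v)\ge c|v-y|^2\quad(v\in B).$$

Choose a nonzero linear functional $g$ with $g(x)=g(y)=0$. On $B$, the function $g^2$ is bounded by a multiple of $\min(|v-x|^2,|v-y|^2)$, hence by a multiple of $ab$. Multiply $g$ by the largest constant for which

$$q_0=ab-g^2\ge0\quad\text{on }B.$$

Put $L=(a,b,g):V\to\mathbb R^3$, and regard quadratic forms in $a,b,g$ as forms on $\mathbb R^3$. Note that $a+b>0$ on $B$.

It suffices to find such a form $q$, of signature $(+,-,-)$ and nonnegative on $B$, with three zeros $x',y',z\in B$ such that $x'+y'\in\operatorname{int}K$ and $Lx',Ly',Lz$ are pairwise non-proportional. Indeed, $q=\det\circ A$ for an isomorphism $A:\mathbb R^3\to\mathbb S^2$. The set $AL(B)$ is connected and avoids $0$, so it lies in $\mathbb S^2_+$ or in $-\mathbb S^2_+$. We then take $Q=\pm AL$ and the triple $(x',y',tz)$ with $t>0$ small.

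If $q_0$ has a zero $z\in B\setminus\{x,y\}$, then $a(z),b(z)>0$, and $q=q_0$ will do. Suppose therefore that $x$ and $y$ are its only zeros in $B$. For $0<\eta\le1$ and a finite positive measure $m$ on $B$, put

$$J(m)=\int(q_0-\eta g^2)\,dm+\tfrac12\sum_{j=1}^4p_j^2,$$

where

$$p_1=\int a^2dm-1,\quad p_2=\int b^2dm-1,\quad p_3=\int ag\,dm,\quad p_4=\int bg\,dm.$$

Since $a^2+b^2$ is bounded away from zero on $B$, the measures with $J\le0$ have mass bounded uniformly in $\eta$. As $J(\delta_x+\delta_y)=0$, weak* compactness gives a minimizer $m_\eta$. By the normalization of $g$, the function $q_0-\eta g^2$ is negative at some $v\in B$. Testing with $\delta_x+\delta_y+t\delta_v$ for small $t>0$, we get

$$J(m_\eta)<0.\tag{2}$$

From now on the $p_j$ are evaluated at $m_\eta$, and $\eta\to0$. By (2), $\int q_0\,dm_\eta\to0$ and $p_j\to0$. Hence $m_\eta\to\delta_x+\delta_y$ weakly, and the support of $m_\eta$ contains points $x'\to x$ and $y'\to y$. The variations $m_\eta+t\delta_v$ and $(1+t)m_\eta$ show that

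$$q=q_0-\eta g^2+p_1a^2+p_2b^2+p_3ag+p_4bg$$

is nonnegative on $B$ and vanishes on this support. For small $\eta$, the form $q$ has signature $(+,-,-)$, the vectors $Lx',Ly'$ are not proportional, and $x'+y'\in\operatorname{int}K$.

It remains to find the third zero. Suppose that, along a sequence $\eta\to0$, the map $L$ sends the support into the two rays through $Lx'$ and $Ly'$. Then there are vectors $X=(a_1,b_1,g_1)$ and $Y=(a_2,b_2,g_2)$ on these rays such that

$$\int\phi\circ L\,dm_\eta=\phi(X)+\phi(Y)$$

for every quadratic form $\phi$. Since $p_1,p_2\to0$, we have $X\to(0,1,0)$ and $Y\to(1,0,0)$. For small $\eta$ it follows that

$$p_3^2+p_4^2=(a_1g_1+a_2g_2)^2+(b_1g_1+b_2g_2)^2\ge\tfrac12(g_1^2+g_2^2).$$

Thus $J(m_\eta)\ge(\frac14-\eta)(g_1^2+g_2^2)\ge0$, which contradicts (2). ■

## 3. Splitting conditions

Let $(x_i,y_i,z_i)$ be admissible for $K_i$, and put $u_i=x_i+y_i$. In expressions such as $\xi[x_j]$ or $\xi[z_i,x_j]$, every argument that is not displayed equals the corresponding $u_k$. We consider the inequality

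$$\xi(z_1,\dots,z_n)\le\xi(y_1,\dots,y_n)+\sum_{i\ne j}\xi[z_i,x_j].\tag{3}$$

This inequality, and the vector $\psi$ used below, belong to the circle of ideas of Hardy (1993). Multipartite versions for quantum systems were given by Chen et al. (2014) and by Rahaman, Wieśniak and Żukowski (2014). Theorem 2.1 makes the argument available for arbitrary proper cones.

PROPOSITION 3.1 *Every sum of split forms satisfies (3).*

Proof. We may suppose that $\xi=\xi_S\xi_T$, where $\{S,T\}$ is a partition of $I$. A positive form is nondecreasing in each of its positive arguments. So the left side of (3) is zero if $\xi_S(u_S)\xi_T(u_T)=0$, and otherwise we may normalize both factors to be $1$ at these points. Put

$$s=\xi_S(z_S),\quad t=\xi_T(z_T),\quad A=\sum_{i\in S}\xi_S[x_i],\quad B=\sum_{j\in T}\xi_T[x_j].$$

Then $s,t\in[0,1]$. Expanding $u_i=x_i+y_i$ gives $\xi_S(y_S)\ge(1-A)_+$ and $\xi_T(y_T)\ge(1-B)_+$. The terms of the sum in (3) with $i\in S$, $j\in T$ contribute at least $sB$. Those with $i\in T$, $j\in S$ contribute at least $tA$. The right side is therefore at least

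$$st\big((1-A)_+(1-B)_++A+B\big)\ge st.\qquad■$$

LEMMA 3.1 *Let $F$ be a nonzero face of $K_1$. Every positive form for $(F,K_2,\dots,K_n)$ is a limit of restrictions of positive forms for $(K_1,\dots,K_n)$.*

Proof. By separation, it suffices to consider a tensor $\tau\in\operatorname{span}F\otimes V_2\otimes\dots\otimes V_n$ on which all elements of $\Xi$ are nonnegative, and to show that the positive forms for $(F,K_2,\dots,K_n)$ are nonnegative on it.

The convex cone generated by tensor products of positive vectors has a compact base, so it is closed. By the bipolar theorem, $\tau=\sum_kv_{1k}\otimes\dots\otimes v_{nk}$ with $v_{ik}\in K_i\setminus\{0\}$. Apply $e_2,\dots,e_n$ to the last factors. We find that a combination of the $v_{1k}$ with strictly positive coefficients lies in $K_1\cap\operatorname{span}F=F$. Hence every $v_{1k}$ lies in $F$, and the assertion follows. ■

LEMMA 3.2 *If (3) holds for all positive forms and all admissible triples of $K_1,\dots,K_n$, the same is true when each cone is replaced by one of its minors.*

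Proof. It is enough to treat one passage in the first cone. For $K_1\mapsto F$, the assertion follows from Lemma 3.1.

Let $G$ be a nonzero face of $K_1^*$, and let $r:V_1\to(\operatorname{span}G)^*$ be the natural map. Since $r(K_1)\subset G^*$, a positive form for $(G^*,K_2,\dots,K_n)$ becomes an element of $\Xi$ on composition with $r$. We must therefore show that admissible triples for $G^*$ are limits of images of admissible triples for $K_1$.

Let $P\subset\mathbb R^3$ be the proper cone generated by the standard basis and $(1,1,-1)$. A triple $(x,y,z)$ is admissible for $K_1$ exactly when

$$(\varphi,s)\mapsto\varphi(s_1x+s_2y+s_3z)$$

is a positive bilinear form for $(K_1^*,P)$, and every bilinear form arises from a triple. In the same way, admissible triples for $G^*$ are the positive forms for $(G,P)$. Restriction of forms corresponds to applying $r$, so Lemma 3.1 gives the required approximation. ■

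THEOREM 3.1 *Let $K_1,\dots,K_n$, $n\ge2$, be finite-dimensional proper cones. The following conditions are equivalent:*

(i) *none of the cones is simplicial;*

(ii) *inequality (3) fails for some positive form and some admissible triples;*

(iii) *some positive form is not a limit of sums of split forms.*

Proof. Proposition 3.1 gives (ii) ⇒ (iii). If $K_1$ is generated by a basis $(b_k)$ with dual basis $(b_k^*)$, then

$$\xi(v_1,\dots,v_n)=\sum_kb_k^*(v_1)\,\xi(b_k,v_2,\dots,v_n).\tag{4}$$

The same holds for any other index, whence (iii) ⇒ (i).

Assume (i). By Lemma 3.2 it suffices to violate (3) for minors. We may thus suppose that each $K_i$ has a triple and a map $Q_i$ as in Theorem 2.1. Let $d_0,d_1$ be the standard basis of $\mathbb R^2$. Any three distinct lines through the origin can be carried linearly onto any other three. After a congruence, therefore, $Q_ix_i$, $Q_iy_i$ and $Q_iz_i$ are positive multiples of the orthogonal projections onto $d_0$, $d_1$ and $d_0+d_1$, respectively. Put

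$$\psi=d_1^{\otimes n}-(d_1-d_0)^{\otimes n},\qquad\xi(v)=\langle\psi,(Q_1v_1\otimes\dots\otimes Q_nv_n)\psi\rangle.$$

The form $\xi$ is positive, because tensor products of positive semidefinite matrices are positive semidefinite. Since $Q_jx_j$ annihilates $d_1$ and $Q_iz_i$ annihilates $d_1-d_0$, we have $\xi[z_i,x_j]=0$ for $i\ne j$. Moreover,

$$\langle\psi,d_1^{\otimes n}\rangle=0,\qquad\langle\psi,(d_0+d_1)^{\otimes n}\rangle=1.$$

So the right side of (3) is zero and its left side is strictly positive. ■

REMARK 3.1 *Regard $\{x_i,y_i\}$ and $\{z_i,u_i-z_i\}$ as two measurements. Proposition 3.1, applied to copies of $P$, shows that (3) holds for mixtures of products of no-signalling correlations on complementary groups of parties. Condition (ii) thus expresses genuine multipartite Bell nonlocality. The vectors $u_i$ are not prescribed, which amounts to a local selection before the measurements. The question of Aubrun et al. (2022) on Bell violations with prescribed units is not addressed here.*

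## 4. Intermediate duality in Banach spaces

We now allow infinite dimension. The equality $\Xi_\Pi=\Xi$ says that every positive multiplier is a pointwise limit, along some filter, of sums of admitted products. A minor of least dimension is no longer available, and we use a different argument.

Two standard facts will be needed (Schaefer, 1971, Chap. V, §3). Since $K$ is normal, $K^*$ is generating. Since $K$ is closed and generating, there is a constant $\kappa$ such that each $v\in V$ satisfies $\pm v\le a$ for some $a$ with $\|a\|\le\kappa\|v\|$. For $u\in K^*$, the formula

$$|v|_u=\inf\{u(a):\pm v\le a\}$$

therefore defines a continuous seminorm. The linear functionals dominated by it are exactly those of the order interval $[-u,u]$. By the Hahn–Banach theorem it is the support function of this weak* compact interval.

LEMMA 4.1 *Suppose that $V^*$ is not a Riesz space, and let $L>1$. There exist $z\in V$ and $\alpha,\beta\in K^*$ with $|z|_{\alpha+\beta}=1$ such that, for each $r\in[1/L,L]$, some $a_r\ge\pm z$ satisfies*

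$$\alpha(a_r)\le2r,\qquad\beta(a_r)\le2/r.$$

Proof. Suppose that $|v|_u$ is additive in $u$ for every $v$. Then $[-u-u',u+u']=[-u,u]+[-u',u']$, so $V^*$ has the Riesz decomposition property, and hence the Riesz interpolation property. The majorants of a pair then form a nonempty, downward directed, weak* closed set. This set has a least element by compactness of order intervals, contrary to the hypothesis.

Consequently there are $y\in V$ and $u_0,u_1\in K^*$ such that, with $h=u_1-u_0$ and $u_t=u_0+th$, the concave function $g(t)=|y|_{u_t}$ satisfies $2g(\frac12)>g(0)+g(1)$. It is upper semicontinuous, so for some $\sigma\in(0,\frac12)$,

$$\Delta=2g(\tfrac12)-g(\sigma)-g(1-\sigma)>0.$$

For $t\in[\sigma,1-\sigma]$ we have $\pm h\le u_0+u_1\le u_t/\sigma$.

Divide this interval into $2k$ steps of length $\delta$. The number $\Delta$ is the sum of the quantities $2g(s)-g(s-\delta)-g(s+\delta)$ over the interior nodes, with weights $\min(j,2k-j)$ whose total is $k^2$. At some node $s$, therefore,

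$$D=2g(s)-g(s-\delta)-g(s+\delta)\ge\Delta\delta^2.$$

Choose $c_+$ and $c_-$, each majorizing both $y$ and $-y$, with $u_{s\pm\delta}(c_\pm)\le g(s\pm\delta)+D/4$. Put $u=u_s$ and choose $\varphi\in[-u,u]$ with $\varphi(y)=g(s)$. Define

$$p=\frac{c_++c_-}2,\quad z=\frac{c_--c_+}2,\quad a=p+y,\quad b=p-y,\quad\alpha=\frac{u+\varphi}2,\quad\beta=\frac{u-\varphi}2.$$

Then $\pm z\le a$ and $\pm z\le b$. Moreover,

$$E:=\beta(a)+\alpha(b)=u(p)-g(s),\qquad u(a)+u(b)\le M:=3\sigma^{-1}\max g.$$

Adding the inequalities that define $c_\pm$ gives $\delta h(z)\ge E+D/4$. Since $\omega:=|z|_u\ge\sigma h(z)$, we obtain

$$E\le\delta\omega/\sigma,\qquad\delta\le4\omega/(\sigma\Delta).$$

Put $\nu(\tau)=|z|_{e^{-\tau}\alpha+e^\tau\beta}$ and $T=\log(1/\delta)$. The function $\log\nu$ is 1-Lipschitz and $\nu(0)=\omega>0$. Testing with $a$ and with $b$ gives

$$\nu(\pm T)\le\delta M+E/\delta\le M'\omega,$$

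where $M'$ does not depend on $\delta$.

Let $\ell=\log L$, and fix $\varepsilon>0$ with $e^{\varepsilon\ell}<2$. Let $\tau_0$ maximize $\nu(\tau)e^{-\varepsilon|\tau|}$ on $[-T,T]$. If $|\tau_0|>T-\ell$, then $\omega\le M'\omega e^{\ell-\varepsilon(T-\ell)}$, which is false for small $\delta$. For such $\delta$, maximality gives $\nu(\tau_0+\tau)<2\nu(\tau_0)$ whenever $|\tau|\le\ell$.

Replace $\alpha,\beta$ by $e^{-\tau_0}\alpha/\nu(\tau_0)$ and $e^{\tau_0}\beta/\nu(\tau_0)$. Then $|z|_{\alpha+\beta}=1$ and $|z|_{\alpha/r+r\beta}<2$ for $r\in[1/L,L]$, which provides the vectors $a_r$. ■

Let $V_{\mathbb C}$ be the complexification of $V$. Linear and multilinear maps are extended to complexifications by complex linearity. An *inner disk* is a pair $(u,F)\in V\times V_{\mathbb C}$ such that $u+\operatorname{Re}(\zeta F)\in K$ whenever $|\zeta|\le1$. An *outer disk* is a pair of continuous linear maps $p:V\to\mathbb R$ and $X:V\to\mathbb C$ such that $|X|\le p$ on $K$. Averaging $\bar\zeta X(u+\operatorname{Re}(\zeta F))$ over the unit circle gives $|X(F)|\le2p(u)$. We put

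$$\lambda(u,F)=\sup\{|X(F)|:(p,X)\text{ is an outer disk},\ p(u)\le1\},$$

so that $|X(F)|\le\lambda(u,F)p(u)$ for every outer disk.

For order unit spaces, the next lemma without a uniform margin follows from Theorem A of arXiv:2612.45218. We give an independent proof and make no attempt to optimize the constant.

LEMMA 4.2 *If $V^*$ is not a Riesz space, some inner disk satisfies $\lambda(u,F)>1+2^{-48}$.*

Proof. Put $R=2^{24}$ and $\eta=R^{-2}$, and suppose that $\lambda\le1+\eta$ for all inner disks. Take $z,\alpha,\beta,a_r$ from Lemma 4.1 with $L=40R$.

We first derive a decomposition rule. Let $\pm v\le a$ and $\pm v\le b$. The pair $u=(a+b)/2$, $F=(a-b)/2+iv$ is an inner disk. The continuous real functionals on $V\times V_{\mathbb C}$ that are nonnegative on all pairs $(d,e^{it}d)$, $d\in K$, are exactly the maps $(v',H)\mapsto p(v')-\operatorname{Re}X(H)$ with $(p,X)$ an outer disk. By separation, $((1+\eta)u,F)$ lies in the closed convex cone generated by these pairs. Hence $\tilde a=a+\eta u$, $\tilde b=b+\eta u$ and $v$ are simultaneously approximated in norm by finite sums

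$$\sum_k(1+\cos t_k)d_k,\qquad\sum_k(1-\cos t_k)d_k,\qquad\sum_k(\sin t_k)d_k,\qquad d_k\in K.$$

Let $v'$ and $c'$ be the sums of $(\sin t_k)d_k$ and of $|\sin t_k|d_k$ over the indices with $\cos t_k\ge0$. Let $v''$ and $c''$ be the corresponding sums over the other indices. Add the small remainder $v-v'-v''$ to $v'$, and add to $c'$ a small common majorant of this remainder and its negative. Then $v=v'+v''$, $\pm v'\le c'$ and $\pm v''\le c''$. Up to arbitrarily small errors,

$$\beta(c')\le\beta(\tilde a),\qquad\alpha(c'')\le\alpha(\tilde b),\qquad\gamma(c'+c'')\le\sqrt{\gamma(\tilde a)\gamma(\tilde b)}\quad(\gamma=\alpha,\beta).\tag{5}$$

The first two inequalities use $|\sin t|\le1+|\cos t|$. The third is the Cauchy–Schwarz inequality.

Apply this rule to $v=z$, $a=a_{mR}$ and $b=a_{m/R}$, for $m=40$ and $m=1/40$. Here

$$\alpha(\tilde a)\le4mR,\quad\alpha(\tilde b)\le\frac{4m}R,\quad\beta(\tilde a)\le\frac4{mR},\quad\beta(\tilde b)\le\frac{4R}m.$$

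We obtain $z=z'_m+z''_m$, with majorants satisfying

$$\alpha(c'_m)\le5m,\quad\beta(c'_m)\le\frac5{mR},\quad\alpha(c''_m)\le\frac{5m}R,\quad\beta(c''_m)\le\frac5m.$$

Now put $v=z'_{40}-z'_{1/40}=z''_{1/40}-z''_{40}$. In the identity $z=z'_{1/40}+v+z''_{40}$, the first and last terms have seminorm $|\cdot|_{\alpha+\beta}$ at most $1/8+200/R<1/4$. Thus $|v|_{\alpha+\beta}\ge1/2$.

On the other hand, $\pm v$ is majorized by both $a=c'_{40}+c'_{1/40}$ and $b=c''_{40}+c''_{1/40}$, and

$$\alpha(a),\beta(b)\le400,\qquad\beta(a),\alpha(b)\le400/R.$$

Passing to $\tilde a,\tilde b$ at most doubles these bounds. The last inequality in (5) then gives $|v|_{\alpha+\beta}\le1600/\sqrt R<1/2$, a contradiction. ■

The forms used in the next proof are those of the Greenberger–Horne–Zeilinger correlations, see Mermin (1990). Growth rates of a similar kind for tensor norms are studied by Aubrun and Müller-Hermes (2021).

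THEOREM 4.1 *Let $V_1,\dots,V_n$, $n\ge2$, be Banach spaces with closed normal generating cones, none of whose duals is a Riesz space.*

(i) *If $\Xi_\Pi=\Xi$, then some partition in $\Pi$ has fewer than $2^{48}$ blocks.*

(ii) *If one of the cones is a Lorentz cone of dimension at least three, some positive form is not a pointwise limit of sums of split forms.*

(iii) *The conclusion of (ii) also holds if all the spaces equal one ordered space $V$ and $n$ is sufficiently large, depending on $V$.*

Proof. Choose inner disks $(u_j,F_j)$ with $\lambda_j=\lambda(u_j,F_j)>1+2^{-48}$. For nonempty $S\subset I$, let $\mu(S)$ be the least constant such that

$$|\xi(F_S)|\le\mu(S)\,\xi(u_S)$$

for all positive forms in the variables $v_S$. By the definition of an inner disk, $\mu(\{j\})\le1$. Let $j\notin S$, and let $\xi$ be positive in the variables of $S\cup\{j\}$. Then $p=\mu(S)\xi(u_S,\cdot)$ and $X=\xi(F_S,\cdot)$ form an outer disk for $V_j$. Hence

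$$\mu(S\cup\{j\})\le\lambda_j\mu(S).$$

For a lower bound, take outer disks $(p_j,X_j)$ with $p_j(u_j)\le1$. For $|\zeta|=1$, the form

$$\xi_\zeta(v_S)=\prod_{j\in S}p_j(v_j)+\operatorname{Re}\Big(\zeta\prod_{j\in S}X_j(v_j)\Big)$$

is positive. Over the circle, the mean of $\xi_\zeta(u_S)$ is at most $1$, and the mean of $\bar\zeta\xi_\zeta(F_S)$ is $\frac12\prod_{j\in S}X_j(F_j)$. Thus $\mu(S)\ge\frac12\prod_{j\in S}\lambda_j$.

It follows that $c(S)=\mu(S)/\prod_{j\in S}\lambda_j$ is nonincreasing in $S$, and that

$$\tfrac12\le c(S)\le1/\lambda_j\qquad(j\in S).\tag{6}$$

A $\pi$-product satisfies $|\xi(F_I)|\le\xi(u_I)\prod_{S\in\pi}\mu(S)$. Inequalities of this type pass to sums and pointwise limits. Therefore

$$\Xi_\Pi=\Xi\quad\Longrightarrow\quad\tfrac12\le c(I)\le\max_{\pi\in\Pi}\prod_{S\in\pi}c(S).\tag{7}$$

Assertion (i) follows from (6), (7) and $(1+2^{-48})^{2^{48}}>2$.

For (ii) and (iii), let $\Pi$ consist of all partitions into two blocks. A Lorentz cone $\{(t,s):\|s\|_2\le t\}$ of dimension at least three has an inner disk with $\lambda=2$. Indeed, take orthonormal $d,d'$ and put

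$$u=(1,0),\quad F=(0,d)-i(0,d'),\quad p(t,s)=t,\quad X(t,s)=\langle s,d\rangle+i\langle s,d'\rangle.$$

With this choice, (6) bounds the maximum in (7) by $\frac12(1+2^{-48})^{-1}<\frac12$. This proves (ii).

In (iii), use the same disk in each space, with constant $\lambda$. Then $c(S)=c_{|S|}$, where the sequence $(c_k)$ is nonincreasing with limit at least $\frac12$. By (6) and (7), the equality $\Xi_\Pi=\Xi$ requires $c_n\le c_{\lceil n/2\rceil}/\lambda$. This fails for all large $n$. ■

REMARK 4.1 *Theorem 4.1 falls short of a full infinite-dimensional version of Theorem 3.1. We do not know whether the conclusion of (ii) holds for every $n\ge3$ and all Banach spaces satisfying the standing hypothesis of Theorem 4.1.*

## 5. Comparison of exact duality schemes

We return to finite dimension and put

$$N=\{i\in I:(V_i,K_i)\text{ is not a Riesz space}\}.$$

### 5.1. Comparison of the classes of multipliers

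Fix $u_i\in\operatorname{int}K_i$. The positive forms in the variables $v_S$ with $\xi(u_S)=1$ constitute a compact base of their cone. So the $\pi$-products with $\xi(u_I)=1$ form a compact set. Consequently no closure is needed in the definition of $\Xi_\Pi$: its elements are finite sums of $\pi$-products, $\pi\in\Pi$.

We call a nonzero positive form *extreme* if it spans an extreme ray of the cone of positive forms in the same variables. A product $\xi_S\xi_T$ of extreme forms in disjoint groups of variables is extreme. Indeed, suppose that $\chi$ and $\xi_S\xi_T-\chi$ are positive. For each positive $v_T$, the form $\chi(\cdot,v_T)$ is a multiple of $\xi_S$. Thus $\chi=\xi_S\chi_T$, where $\chi_T$ and $\xi_T-\chi_T$ are positive, and $\chi_T$ is a multiple of $\xi_T$.

THEOREM 5.1 *Let $K_1,\dots,K_n$ be finite-dimensional proper cones, and let $\Pi,\Pi'$ be nonempty families of partitions of $I$. Then $\Xi_\Pi\subset\Xi_{\Pi'}$ if and only if, for each $\pi\in\Pi$, there exists $\rho\in\Pi'$ such that every set $S\cap N$, $S\in\pi$, is contained in a block of $\rho$.*

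Proof. By (4), each $\pi$-product is a sum of products whose factors depend either on a single variable outside $N$ or on the variables of one set $S\cap N$. Under the stated condition these are $\rho$-products. This proves sufficiency.

Conversely, suppose that $\Xi_\Pi\subset\Xi_{\Pi'}$, and fix $\pi\in\Pi$. For each nonempty $T=S\cap N$, choose an extreme form $\xi_T$ that is not split. For $|T|=1$ any extreme form will do. For $|T|\ge2$ one exists by Theorem 3.1, since every positive form is a sum of extreme ones.

Multiply these forms together, and multiply by an extreme linear form in each variable outside $N$. The result $\xi$ is an extreme $\pi$-product. It is a finite sum of products admitted by $\Pi'$, so by extremality it is a $\rho$-product for a single $\rho\in\Pi'$.

Setting $v_i=u_i$ for all $i\notin T$ turns $\xi$ into a strictly positive multiple of $\xi_T$. If $T$ met two blocks of $\rho$, this would split $\xi_T$. Hence each $T$ lies in one block of $\rho$. ■

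COROLLARY 5.1 *Let $\Xi_k$ be the cone obtained from all partitions whose blocks have at most $k$ elements. If $m=|N|\ge1$, then*

$$\Xi_1\subsetneq\Xi_2\subsetneq\dots\subsetneq\Xi_m=\Xi.$$

Proof. For $k<m$, apply Theorem 5.1 to a partition consisting of singletons and one block of $k+1$ elements of $N$. For the last equality, compare $\{I\}$ with the partition consisting of $N$ and singletons. ■

### 5.2. Exactness

THEOREM 5.2 *Fix finite-dimensional proper cones $K_1,\dots,K_n,C$ and a nonempty family $\Pi$ of partitions of $I$.*

(i) *If a block of some partition in $\Pi$ contains $N$, then $(\mathcal D_\Pi)$ is an exact dual of $(\mathcal P)$ for every multilinear $f$. More precisely, $(\theta,f(v))$ is dual feasible whenever $\theta\in\operatorname{int}C^*$ and $v$ minimizes $\theta f$.*

(ii) *Otherwise there is a multilinear $f$ for which the feasible values of $(\mathcal P)$ and of $(\mathcal D_\Pi)$ are at positive distance from each other.*

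Proof. Since $\Xi$ corresponds to the one-block partition, Theorem 5.1 shows that $\Xi_\Pi=\Xi$ exactly under the hypothesis of (i). In that case, let $v$ minimize $\theta f$ on the compact set $\prod_iB_i$. The form $\theta f-\theta(f(v))e$ is nonnegative on this set, hence positive by homogeneity. This proves (i).

In case (ii), take $\xi\in\Xi\setminus\Xi_\Pi$ and $c\in\operatorname{int}C$, and put $f(v)=\xi(v)c$. The cone $\Xi_\Pi$ is closed and contains $e$. So the set of real $t$ with $\xi-te\in\Xi_\Pi$ is closed, is stable under decreasing $t$, and does not contain $0$. It therefore lies in $(-\infty,-\varepsilon]$ for some $\varepsilon>0$.

Every dual feasible pair $(\theta,w)$ thus satisfies $\theta(w+\varepsilon c)\le0$, and so $w\notin-\varepsilon c+\operatorname{int}C$. All primal values lie in $C$, and $-\varepsilon c+\operatorname{int}C$ contains the sum of $C$ and a ball centred at the origin. ■

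## References

arXiv:2612.45218 (2027) Every pair of non-classical systems is entangleable: Barker's conjecture in infinite dimensions. Preprint.

AUBRUN, G., LAMI, L., PALAZUELOS, C. and PLÁVALA, M. (2021) Entangleability of cones. *Geom. Funct. Anal.*, **31**, 181–205.

AUBRUN, G., LAMI, L., PALAZUELOS, C. and PLÁVALA, M. (2022) Entanglement and superposition are equivalent concepts in any physical theory. *Phys. Rev. Lett.*, **128**, 160402.

AUBRUN, G. and MÜLLER-HERMES, A. (2021) Asymptotic tensor powers of Banach spaces. Preprint, arXiv:2110.12828.

BARKER, G.P. (1976) Monotone norms and tensor products. *Linear and Multilinear Algebra*, **4**, 191–199.

CHEN, Q., YU, S., ZHANG, C., LAI, C.H. and OH, C.H. (2014) Test of genuine multipartite nonlocality without inequalities. *Phys. Rev. Lett.*, **112**, 140404.

DOLECKI, S. and MALIVERT, C. (1993) General duality in vector optimization. *Optimization*, **27**, 97–111.

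EL GHALI, B. (2000) Optimality conditions and a classification of duality schemes in vector optimization. *Control and Cybernetics*, **29** (4).

HARDY, L. (1993) Nonlocality for two particles without inequalities for almost all entangled states. *Phys. Rev. Lett.*, **71**, 1665–1668.

LUC, D.T. (1989) *Theory of Vector Optimization.* Springer-Verlag, Berlin.

MERMIN, N.D. (1990) Extreme quantum entanglement in a superposition of macroscopically distinct states. *Phys. Rev. Lett.*, **65**, 1838–1840.

MUSAT, M. and RØRDAM, M. (2025) Entanglement in $C^*$-algebras: tensor products of state spaces. Preprint, arXiv:2512.10410.

NAMIOKA, I. and PHELPS, R.R. (1969) Tensor products of compact convex sets. *Pacific J. Math.*, **31**, 469–480.

RAHAMAN, R., WIEŚNIAK, M. and ŻUKOWSKI, M. (2014) True multipartite entanglement Hardy test. *Phys. Rev. A*, **90**, 062338.

SCHAEFER, H.H. (1971) *Topological Vector Spaces.* Springer-Verlag, Berlin.

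SHERALI, H.D. and ADAMS, W.P. (1990) A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM J. Discrete Math.*, **3**, 411–430.

STRASZEWICZ, S. (1935) Über exponierte Punkte abgeschlossener Punktmengen. *Fund. Math.*, **24**, 139–143.
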